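\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\M}[1]{\mathcal{M}_{#1}}
\newcommand{\C}[1]{\mathbb{C}^{#1}}
\newcommand{\dout}{d_{\operatorname{out}}}
\newcommand{\denv}{d_{\operatorname{env}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Random quantum channels with a large output typically have single-letter quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
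\maketitle

\begin{abstract}
The quantum capacity of a channel is given by an optimization over arbitrarily many copies of the channel. Singh and Datta showed that one copy almost surely detects positive capacity of a random channel whose output is larger than its environment. We prove that, in a wide range of dimensions, one copy gives the capacity \emph{exactly}. Consider a Haar random channel with input, output and environment dimensions $d$, $\dout$ and $\denv$. Suppose that $\denv\le(1-\varepsilon)\dout$ and $d\le \dout^{\,\alpha}$, where $\varepsilon>0$ is fixed and $\alpha>0$ depends only on $\varepsilon$. Then, with probability tending to one as $\dout\to\infty$, the quantum capacity equals the coherent information, with no error term. If $\denv\le c\,\dout$ for a small absolute constant $c$, the same holds for all $d\le c\min\{\sqrt{\dout\denv},\dout^{3/5}\}$. In both ranges, hashing is typically an optimal one-way distillation protocol for Haar random tripartite states. The result covers very noisy channels that are asymptotically as far from degradable as possible. It rests on a dimension-free criterion that turns an approximate comparison of variances into an exact comparison of mutual informations.
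\end{abstract}

\tableofcontents

\section{Introduction}

A quantum channel describes what happens to a quantum system that is stored or transmitted in the presence of noise. Every channel $\Phi$ arises from an isometry that divides the input between a receiver and an environment. The environment's share is the output of the complementary channel $\Phi_c$. How much quantum information $\Phi$ can carry depends on how the two shares compare.

The coding theorem of Lloyd, Shor and Devetak \cite{Lloyd,Shor,Devetak} makes this precise. The quantum capacity of $\Phi$ is
\begin{equation}\label{eq:cap}
\Q(\Phi)=\lim_{m\to\infty}\frac{\Q^{(1)}(\Phi^{\otimes m})}{m},\qquad
\Q^{(1)}(\Phi)=\max_\rho I_c(\rho;\Phi),\qquad
I_c(\rho;\Phi)=S[\Phi(\rho)]-S[\Phi_c(\rho)],
\end{equation}
where $S$ is the von Neumann entropy and $\Q^{(1)}$ is the coherent information. The limit cannot be dropped in general. Coherent information can be superadditive \cite{DSS}, no fixed number of copies detects positive capacity for all channels \cite{Cubitt}, and a recent preprint shows that $\Q$ is uncomputable when the dimensions are part of the input \cite{Xiao}.

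The capacity is called \emph{single-letter} if $\Q(\Phi)=\Q^{(1)}(\Phi)$. The standard examples are degradable channels, whose receiver can simulate the environment \cite{DevetakShor}. Several entropic relaxations of degradability also suffice \cite{Watanabe,CLS,HRS}, but they involve systems of unbounded size and are hard to verify; see \cite{SmithWu,BGSW}. Zhu and Wang recently found a finite certificate for one such relaxation, together with a non-degradable example \cite{ZhuWang}. For nearly degradable channels, $\Q$ is close to $\Q^{(1)}$ \cite{Sutter}. Exact equality has now been established for all channels of sufficiently low noise \cite{LowNoise1,LowNoise2}; see also \cite{LocalAnalysis}.

These results leave open the capacity of a \emph{typical} channel with substantial noise. Random channels are best known as a source of counterexamples to additivity \cite{Hastings}, and their regularized quantities have mostly been studied through upper and lower bounds \cite{HLW,FukudaNechita}. Singh and Datta \cite{SinghDatta} found one respect in which they are simple. If the output of a Haar random channel is larger than its environment, then $\Q^{(1)}>0$ almost surely, so regularization is not needed to decide whether the capacity is positive. In this paper we ask whether it is needed to determine the value of the capacity.

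\subsection{Summary of main results}

We prove that typically it is not, provided the output exceeds the environment by a fixed factor and the input is not too large. Fix $\varepsilon>0$. If $\denv\le(1-\varepsilon)\dout$ and $d\le\dout^{\,\alpha(\varepsilon)}$, then a Haar random channel satisfies
\[
\Q^{(1)}(\Phi^{\otimes m})=m\,\Q^{(1)}(\Phi)\quad\text{for all $m$ simultaneously},
\]
with probability tending to one as $\dout\to\infty$ (Theorem~\ref{thm:main}). If $\denv/\dout$ is below an absolute constant, $d$ may be as large as a constant times $\min\{\sqrt{\dout\denv},\dout^{3/5}\}$. On the same event the capacity is the maximum of a concave function, and symmetric side channels do not increase it. The corresponding random states have one-way distillable entanglement equal to the hashing rate (Corollary~\ref{cor:main}).

These channels need not be close to noiseless or to degradable. For example, take $\dout=2\denv$ and let $d$ be a small power of $\dout$. The capacity then tends to one qubit while the input grows without bound, and the error of the best degrading map tends to its largest possible value (Theorem~\ref{thm:noisy}).

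The main tool is a deterministic criterion (Theorem~\ref{thm:criterion}). It asks that the receiver estimate each observable of the environment without bias. The estimate may be slightly noisier than the original on entangled inputs, provided it is strictly less noisy on unentangled ones. The permitted excess does not depend on any dimension, and the conclusion is an exact entropy inequality.

\subsection{Outline}

Section~\ref{sec:prereq} fixes notation and recalls informational degradability. Section~\ref{sec:main} states the results and explains the ideas, and Section~\ref{sec:end} lists open questions. Appendix~\ref{app:criterion} proves the criterion, Appendix~\ref{app:random} contains the random matrix estimates, and Appendix~\ref{app:main} combines them.

\section{Prerequisites}\label{sec:prereq}

We write $\M{d}$ for the $d\times d$ complex matrices, $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a linear map, and $\|\cdot\|_F$ for the Frobenius norm. Let $A=\C{d}$ with $d>1$, $B=\C{\dout}$ and $E=\C{\denv}$. An isometry $V:A\to B\otimes E$ defines the complementary channels
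\[
\Phi(X)=\Tr_E(VXV^\dagger),\qquad \Phi_c(X)=\Tr_B(VXV^\dagger).
\]
Operators on $B$ or on $E$ are extended to $B\otimes E$ by the identity. We call $\Phi$ \emph{Haar random} if $V$ is Haar distributed; this is the ensemble of \cite{SinghDatta}. An event holds \emph{with high probability} if its probability tends to one as $\dout\to\infty$, uniformly over the stated range of $d$ and $\denv$.

\begin{definition}[\cite{CLS}]
The channel $\Phi$ is \emph{informationally degradable} if, for every finite-dimensional system $R$ and every state $\rho_{RA}$, the mutual informations of $V\rho_{RA}V^\dagger$ satisfy $I(R:E)\le I(R:B)$.
\end{definition}

The consequences of this property are known \cite{CLS,HRS,ASW}. We recall those that we need.

\begin{lemma}\label{lem:known}
Let $\Phi$ and $\Phi_1,\dots,\Phi_m$ be informationally degradable.
\begin{enumerate}
\item $I_c(\,\cdot\,;\Phi)$ is concave and non-negative. In particular, $\Q^{(1)}(\Phi_c)=0$.
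\item $\Q^{(1)}(\Phi_1\otimes\dots\otimes\Phi_m)=\sum_j\Q^{(1)}(\Phi_j)$. In particular, $\Q(\Phi)=\Q^{(1)}(\Phi)$.
\item For every pure state $\phi_{A_0A}$, the state $(\operatorname{id}\otimes\Phi)(\phi)$ has distillable entanglement $S(B)-S(A_0B)$ under one-way communication from $A_0$ to $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
For classical $R$, the defining inequality says that $I_c$ is concave. Since $I_c$ vanishes on pure states, this gives the first claim.

For an input $\rho$ with marginals $\rho_j$, put $R_j=E_1\cdots E_{j-1}B_{j+1}\cdots B_m$. Then
\begin{equation}\label{eq:telescope}
I_c\Big(\rho;\bigotimes_j\Phi_j\Big)=\sum_j\big[S(B_j|R_j)-S(E_j|R_j)\big]\le\sum_jI_c(\rho_j;\Phi_j).
\end{equation}
Product inputs give equality, which proves the second claim.

By \cite{DevetakWinter}, one-way distillable entanglement is the regularized maximum of the average coherent information after an instrument on $A_0^m$ with one Kraus operator per outcome. Such an instrument prepares an ensemble of channel inputs with average $\phi_A^{\otimes m}$. By Eq.~\eqref{eq:telescope} and concavity, the average coherent information is at most $mI_c(\phi_A;\Phi)$. The trivial instrument attains this value.
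\end{proof}

\section{Main results}\label{sec:main}

The difficulty in proving informational degradability is that $R$ has unbounded dimension. In particular, one cannot take a union bound over the states $\rho_{RA}$. We first replace the property by a condition that does not mention $R$.

Call a linear map $\J:\M{\denv}\to\M{\dout}$ a \emph{transfer map} if, for all $Y$,
\[
\J(\iden)=\iden,\qquad \J(Y^\dagger)=\J(Y)^\dagger,\qquad V^\dagger\J(Y)V=V^\dagger YV .
\]
Thus the receiver's observable $\J(Y)$ has the same mean as the environment's observable $Y$ on every input. Positivity of $\J$ is not required. Put $P=VV^\dagger$. For a tuple $\bY=(Y_1,\dots,Y_d)$ of operators, all on $B$ or all on $E$, define
\[
\nu(\bY)=\Big\|(\iden-P)\sum_{j=1}^dY_jV\ket{j}\Big\|^2 .
\]
This measures the variance added by the channel. It is unchanged when multiples of $\iden$ are added to the $Y_j$. We write $\J\bY=(\J(Y_j))_j$, and $\|Y\|_\omega^2=\Tr(\omega Y^\dagger Y)$ for a state $\omega$.

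The use of non-positive maps of this kind is due to Zhu and Wang \cite{ZhuWang}. In our notation, their \emph{complete observable shadowing} is the exact inequality $\nu(\J\bY)\le\nu(\bY)$. We show that an error in this inequality can be tolerated without any error in the conclusion below.

\begin{theorem}\label{thm:criterion}
Let $\J$ be a transfer map and let $0<\gamma\le1/2$. Suppose that for every input state $\sigma$, and all $Y,Y_1,\dots,Y_d\in\M{\denv}$ with zero mean in $\Phi_c(\sigma)$,
\begin{align}
\nu(\J\bY)&\le\nu(\bY)+\frac{\gamma^3}{4}\sum_j\|Y_j\|^2_{\Phi_c(\sigma)},\label{eq:a}\\
\|\J(Y)\|^2_{\Phi(\sigma)}&\le(1-\gamma)\,\|Y\|^2_{\Phi_c(\sigma)}.\label{eq:b}
\end{align}
Then $\Phi$ is informationally degradable.
\end{theorem}

The proof writes mutual information as an integral of Fisher informations along the segment from $\rho_R\otimes\rho_A$ to $\rho_{RA}$. The error in Eq.~\eqref{eq:a} matters only near the endpoint $\rho_{RA}$. Near the other endpoint, Eq.~\eqref{eq:b} produces a gain. We show that both are controlled by the same quantity, and that the gain covers the loss.

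For a random channel, the columns of $V$ are essentially $d$ independent Gaussian matrices of size $\dout\times\denv$. The receiver sees these matrices and the environment sees their transposes. We construct a transfer map in three steps.
\begin{itemize}
\item Project the environment's observable onto polynomials of bounded degree in its matrices.
\item Evaluate the result on the receiver's matrices, after damping the component of degree $2\ell$ by $(\denv/\dout)^\ell$.
\item Add a small correction that makes the estimate exactly unbiased.
\end{itemize}
When $\denv<\dout$, the damping gives Eq.~\eqref{eq:b}. The truncation causes the error in Eq.~\eqref{eq:a}. Because the permitted error is dimension-free, the degree can be chosen independently of $d$, and this allows $d$ to grow polynomially.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$, and for every $\varepsilon\in(0,1)$ there is $\alpha(\varepsilon)>0$, with the following property. Let $\Phi$ be Haar random, with dimensions in one of the ranges
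\begin{itemize}
\item[\textup{(I)}] $\denv\le(1-\varepsilon)\dout$ and $d\le\dout^{\,\alpha(\varepsilon)}$, with $\varepsilon$ fixed;
\item[\textup{(II)}] $\denv\le c\,\dout$ and $d\le c\min\{\sqrt{\dout\denv},\,\dout^{3/5}\}$.
\end{itemize}
Then, with high probability, $\Phi$ is informationally degradable, and hence
\[
\Q(\Phi)=\Q^{(1)}(\Phi).
\]
\end{theorem}

For informational degradability, the ratio $\denv/\dout=1$ is the correct threshold. Indeed, if $\denv>\dout$, then $\Q^{(1)}(\Phi_c)>0$ almost surely \cite{SinghDatta}, which excludes the property by Lemma~\ref{lem:known}.

\begin{corollary}\label{cor:main}
In ranges \textup{(I)} and \textup{(II)}, the following hold with high probability.
\begin{enumerate}
\item $\Q(\Phi\otimes\Psi)=\Q^{(1)}(\Phi)+\Q^{(1)}(\Psi)$ for all informationally degradable $\Psi$. In particular, the capacity of $\Phi$ with symmetric side channels \cite{SSW} equals $\Q^{(1)}(\Phi)$.
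\item A Haar random pure state on $A_0BE=\C{d}\otimes\C{\dout}\otimes\C{\denv}$ has one-way distillable entanglement from $A_0$ to $B$ exactly equal to $S(B)-S(A_0B)$.
\item $\Q^{(1)}(\Phi_c)=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:known}. Symmetric channels are degradable and have zero coherent information. By polar decomposition, a Haar random pure state has the form $(\iden\otimes V)\ket{\phi}$ with $V$ Haar distributed.
\end{proof}

The complement of a Haar random channel is Haar random with $\dout$ and $\denv$ exchanged. The last item therefore bears on the question in \cite{SinghDatta} about random channels whose environment is larger than their output. In the mirror images of (I) and (II), their coherent information is exactly zero with high probability. We do not prove that their quantum capacity vanishes.

Finally, we show that Theorem~\ref{thm:main} reaches well beyond the low-noise and nearly degradable regimes.

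\begin{theorem}\label{thm:noisy}
Let $\Phi$ be Haar random along a sequence of dimensions in range \textup{(I)} or \textup{(II)}. With probability tending to one:
\begin{enumerate}
\item if $d\,\denv/\dout\to\infty$, then
$\displaystyle \Q(\Phi)=\log_2\frac{\dout}{\denv}+O\Big(\sqrt{\dout/(d\,\denv)}\Big)$;
\item if $d\,\denv^2/(\dout^2\log\dout)\to\infty$, then
$\displaystyle\min_{\mathcal D}\|\mathcal D\circ\Phi-\Phi_c\|_\diamond=2-o(1)$,
where the minimum is over all channels $\mathcal D$ from $B$ to $E$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:end}

We have shown that the regularization in Eq.~\eqref{eq:cap} is typically unnecessary for large Haar random channels in ranges (I) and (II). The receiver of such a channel has at least as much mutual information with every reference system as the environment does, even when it cannot simulate the environment to any useful accuracy. The following questions remain open.
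\begin{itemize}
\item How large can the input be? Our exponent $\alpha(\varepsilon)$ is of order $\varepsilon/\log(1/\varepsilon)$ for small $\varepsilon$, and neither range contains $d=\dout$.
\item Is $\Q(\Phi_c)$ typically zero in these ranges, and is the private capacity of $\Phi$ single-letter?
\item What happens when $\denv/\dout\to1$?
\end{itemize}

\appendix

\section{From variances to mutual information}\label{app:criterion}

In the appendices we write $n=\dout$ and $k=\denv$. In this appendix, entropies are measured in nats.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
\textbf{Step 1: an integral formula.} This step is standard \cite{LesniewskiRuskai,GaoRouze}. Let $\omega_0,\omega_1$ be states with the same support, and put $X=\omega_1-\omega_0$ and $\omega_u=\omega_0+uX$. In an eigenbasis of $\omega_u$ on this support, with eigenvalues $\lambda_i$,
\[
\frac{d^2}{du^2}D(\omega_u\|\omega_0)=\sum_{i,j}|X_{ij}|^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}
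=\int_0^\infty\frac{dt}{1+t}\sum_{i,j}\frac{|X_{ij}|^2}{\lambda_j+t\lambda_i}.
\]
The last sum equals $\sup_Y\{2\re\Tr Y^\dagger X-\Tr\omega_u(Y^\dagger Y+tYY^\dagger)\}$, where $Y$ ranges over all matrices. Put $q_i(Y)=\Tr\omega_i(Y^\dagger Y+tYY^\dagger)$ for $i=0,1$. Taylor's formula and the substitution $u=1/(1+v)$ give
\begin{equation}\label{eq:integral}
D(\omega_1\|\omega_0)=\int_0^\infty\frac{dt}{1+t}\int_0^\infty\frac{v\,h(v)}{(1+v)^2}\,dv,\qquad
h(v)=\sup_Y\big\{2\re\Tr Y^\dagger X-q_1(Y)-vq_0(Y)\big\}.
\end{equation}

By continuity we may assume that $\rho=\rho_{RA}$ is positive definite. Let $\sigma=\rho_A$. Apply Eq.~\eqref{eq:integral} with $\omega_1,\omega_0$ the outputs of $\rho$ and $\rho_R\otimes\sigma$, once on $RB$ and once on $RE$. This expresses $I(R:B)$ and $I(R:E)$ through functions $h_B$ and $h_E$. It suffices to prove, for each fixed $t>0$, that
\begin{equation}\label{eq:goal}
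\int_0^\infty\frac{v}{(1+v)^2}\,\big[h_B(v)-h_E(v)\big]\,dv\ge0 .
\end{equation}
From now on $X,q_0,q_1$ refer to $RE$, and $q_0^B,q_1^B$ refer to $RB$. Put $\lambda=1-\gamma$ and $\kappa=\gamma^3/4$.

\medskip\noindent\textbf{Step 2: transferring test operators.} Decompose an operator on $RE$ as $Y=Y_R+Y^\circ$, where $Y_R=\Tr_E[(\iden\otimes\Phi_c(\sigma))Y]\otimes\iden$. Then
\[
q_0(Y)=q_0(Y_R)+q_0(Y^\circ),\qquad q_1(Y_R)=q_0(Y_R),\qquad \Tr Y_R^\dagger X=0 .
\]
Let $Y'=(\operatorname{id}_R\otimes\J)(Y)$. Since $\J$ is a transfer map, $Y'$ gives the same linear term in $h_B$ as $Y$ gives in $h_E$. We claim that
\begin{equation}\label{eq:transfer}
q_0^B(Y')\le q_0(Y_R)+\lambda q_0(Y^\circ),\qquad q_1^B(Y')\le q_1(Y)+\kappa q_0(Y^\circ).
\end{equation}
Because $\J$ preserves adjoints, it is enough to check the terms containing $Y^\dagger Y$.

For the first inequality, note that $\J$ preserves means, and hence respects the orthogonal decomposition above. The bound \eqref{eq:b} between Hilbert seminorms survives tensoring with the identity on $R$, equipped with $\|\cdot\|_{\rho_R}$.

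For the second, purify $\rho$ as $\ket\psi=\sum_j\ket{\psi_j}_{RR'}\ket j_A$. For a basis $\ket e$ of $RR'$, put $Y_{e,j}=\bra eY\ket{\psi_j}\in\M{k}$. Then
\[
\|YV\psi\|^2=\sum_e\Big\|\sum_jY_{e,j}V\ket j\Big\|^2,\qquad
\|Y'V\psi\|^2=\sum_e\Big\|\sum_j\J(Y_{e,j})V\ket j\Big\|^2 .
\]
For each $e$ the two vectors have the same projection under $P$. Their remaining parts depend only on the mean-zero operators $Y^\circ_{e,j}$ and are compared by Eq.~\eqref{eq:a}. The total error is $\kappa\sum_{e,j}\|Y^\circ_{e,j}\|^2_{\Phi_c(\sigma)}=\kappa\|Y^\circ\|^2_{\rho_R\otimes\Phi_c(\sigma)}$. This proves Eq.~\eqref{eq:transfer}.

\medskip\noindent\textbf{Step 3: comparison with one function.} For $w>0$ define
\[
\varphi(w)=\sup_{Y:\,Y_R=0}\big\{2\re\Tr Y^\dagger X-q_1(Y)-wq_0(Y)\big\}.
\]
This function is non-negative, non-increasing and $O(1/w)$. For $w\ge1$ we have $q_1+wq_0\le w(q_1+q_0)$, and so $\varphi(w)\ge\varphi(1)/w$.

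By Eq.~\eqref{eq:transfer},
\[
h_B(v)\ge\sup_Y\big\{2\re\Tr Y^\dagger X-q_1(Y)-vq_0(Y_R)-(\kappa+\lambda v)q_0(Y^\circ)\big\}.
\]
Now $\kappa+\lambda v\le v$ for $v\ge\gamma^2/4$, and $\kappa\le\lambda$. Hence
\begin{equation}\label{eq:lower}
h_B(v)\ge h_E(v)\quad\text{for }v\ge\gamma^2/4,\qquad h_B(v)\ge\varphi(\lambda(1+v))\quad\text{for all }v>0 .
\end{equation}
On the other hand, $q_1(Y^\circ)\le(1+1/v)q_1(Y)+(1+v)q_1(Y_R)$. It follows that
\[
q_1(Y)+vq_0(Y)\ge\frac{v}{1+v}\big[q_1(Y^\circ)+(1+v)q_0(Y^\circ)\big],
\]
and therefore
\begin{equation}\label{eq:upper}
\frac{v\,h_E(v)}{(1+v)^2}\le\frac{\varphi(1+v)}{1+v}.
\end{equation}

\medskip\noindent\textbf{Step 4: the gain covers the loss.} Put $T=2/\gamma\ge4$ and split the integral in Eq.~\eqref{eq:goal} at $\gamma^2/4$ and $T-1$. By Eq.~\eqref{eq:upper} and $h_B\ge0$, the first part is at least $-\gamma^2\varphi(1)/4$. The middle part is non-negative by Eq.~\eqref{eq:lower}. By Eqs.~\eqref{eq:lower} and \eqref{eq:upper}, the last part is at least
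\begin{align*}
\int_T^\infty\Big[\Big(1-\frac1s\Big)\varphi(\lambda s)-\varphi(s)\Big]\frac{ds}{s}
&=\int_{\lambda T}^T\Big(1-\frac\lambda w\Big)\varphi(w)\frac{dw}{w}-\lambda\int_T^\infty\varphi(w)\frac{dw}{w^2}\\
&\ge\varphi(T)\Big(\ln\frac1\lambda-\frac1T\Big)\ \ge\ \frac{\varphi(1)}{T}\cdot\frac\gamma2\ =\ \frac{\gamma^2}{4}\,\varphi(1).
\end{align*}
The first inequality uses $\varphi\ge\varphi(T)$ on $[\lambda T,T]$ and $\varphi\le\varphi(T)$ on $[T,\infty)$. Adding the three parts proves Eq.~\eqref{eq:goal}.
\end{proof}

We shall use the criterion in the following form. For a matrix $U$ with $p$ rows, let $\|U\|_2^2=\Tr(U^\dagger U)/p$, with corresponding inner product $\langle\cdot,\cdot\rangle$.

\begin{lemma}\label{lem:flat}
Let $0<\varepsilon<1$ and $b>0$, and put $\theta=1-\varepsilon$ and $\delta=b\varepsilon^6/32$. Suppose that $\Phi_c(\sigma)\ge b\iden/k$ for all states $\sigma$. Suppose also that a transfer map $\J$ satisfies, for all traceless $Y,Y_j\in\M{k}$ and all $x\in\C{d}$,
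\begin{align}
\nu(\J\bY)&\le\theta^2\nu(\bY)+\delta\sum_j\|Y_j\|_2^2,\label{eq:H1}\\
\|PYVx\|^2&\le\frac{2\theta}{1-\theta}\,\|(\iden-P)YVx\|^2+\delta\|Y\|_2^2\|x\|^2.\label{eq:H2}
\end{align}
Then $\Phi$ is informationally degradable.
\end{lemma}

\begin{proof}
Put $\gamma=\varepsilon^2/2$ and $\kappa=\delta/b=\gamma^3/4$. Let $Y$ have zero mean in $\Phi_c(\sigma)$, let $\widehat Y$ be its traceless part, and put $y=\|Y\|^2_{\Phi_c(\sigma)}$. Then $\|\widehat Y\|_2^2\le\|Y\|_2^2\le y/b$. So Eq.~\eqref{eq:H1} implies Eq.~\eqref{eq:a}.

Next, put
\[
z=\|V^\dagger YV\|_\sigma^2,\qquad N_E=\|(\iden-P)YV\sigma^{1/2}\|_F^2,\qquad N_B=\|(\iden-P)\J(Y)V\sigma^{1/2}\|_F^2 .
\]
Then $y=z+N_E$ and $\|\J(Y)\|^2_{\Phi(\sigma)}=z+N_B$. Since $V^\dagger YV$ has zero mean in $\sigma$, we have $z\le\|V^\dagger\widehat YV\|_\sigma^2$. Apply Eqs.~\eqref{eq:H1} and \eqref{eq:H2} to $\widehat Y$ and each eigenvector $x$ of $\sigma$, taking $Y_j=x_j\widehat Y$, and average. This gives
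\[
N_B\le\theta^2N_E+\kappa y,\qquad z\le\frac{2\theta}{1-\theta}N_E+\kappa y .
\]
The second inequality implies $N_E\ge\frac{1-\theta}{1+\theta}(1-\kappa)y$. The first then gives $N_E-N_B\ge[\varepsilon^2(1-\kappa)-\kappa]y\ge\gamma y$, which is Eq.~\eqref{eq:b}.
\end{proof}

\section{Random matrix estimates}\label{app:random}

Let $G:\C{d}\to\C{n}\otimes\C{k}$ have independent complex Gaussian entries of variance $1/(nk)$. Then $V=G(G^\dagger G)^{-1/2}$ is Haar distributed and has the same range as $G$. We identify $G\ket j$ with an $n\times k$ matrix $g_j$ and write $g(x)=\sum_jx_jg_j$. An operator $U$ on $B$ acts as $g_j\mapsto Ug_j$, and an operator $Y$ on $E$ acts as $g_j^T\mapsto Yg_j^T$.

We use the following standard facts \cite{AubrunSzarek,Vershynin}. The unit sphere of $\C{m}$ has a $t$-net with at most $(1+2/t)^{2m}$ points. The singular values of a $p\times q$ standard complex Gaussian matrix with $q\le p$ lie in
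\begin{equation}\label{eq:sv}
\sqrt p\pm C(\sqrt q+s)\quad\text{except with probability }2e^{-s^2}.
\end{equation}
For each fixed $t>0$, they also lie in $\sqrt p\pm(\sqrt q+t\sqrt p)$ except with probability $e^{-\Omega(p)}$. The letter $C$ denotes absolute constants.

\begin{lemma}\label{lem:basic}
Fix $\varepsilon\in(0,1)$, and let $k\le(1-\varepsilon)n$ and $d\le n^{3/5}$. With high probability, $\|G^\dagger G-\iden\|=o(1)$ and $\Phi_c(\sigma)\ge(\varepsilon^2/5)\iden/k$ for all states $\sigma$. Moreover, except with probability $e^{-\Omega(n)}$,
\begin{equation}\label{eq:inj}
\|g(x)\|\le3\|x\|/\sqrt k\qquad\text{for all }x\in\C{d}.
\end{equation}
\end{lemma}

\begin{proof}
The claim on $G^\dagger G$ follows from Eq.~\eqref{eq:sv}. For each unit vector $x$, the matrix $\sqrt{nk}\,g(x)$ is standard Gaussian. A net of constant mesh has $e^{O(d)}=e^{o(n)}$ points. Hence, for each fixed $t>0$ and except with probability $e^{-\Omega(n)}$, the singular values of $\sqrt k\,g(x)$ lie in $1\pm(\sqrt{k/n}+t)$ for all unit $x$. Now use $1-\sqrt{k/n}\ge\varepsilon/2$ and the fact that the $E$-marginal of $Gx$ is $(g(x)^\dagger g(x))^T$.
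\end{proof}

\noindent\textbf{Wick words.} Let $M_1,\dots,M_d$ be independent $p\times q$ complex Gaussian matrices with entries of variance $1/q$, and put $a=p/q$. For a word $w$ in the letters $1,\dots,d$, let $w^-$ be $w$ without its last letter. Let $[w\to j]$ be $1$ if $w$ ends in $j$, and $0$ otherwise. Define matrices $e_w$ recursively by $e_\emptyset=\iden_p$ and
\begin{equation}\label{eq:wick}
\begin{aligned}
e_wM_j&=e_{wj}+\sqrt a\,[w\to j]\,e_{w^-}&&\text{if $|w|$ is even},\\
e_wM_j^\dagger&=\sqrt a\,e_{wj}+[w\to j]\,e_{w^-}&&\text{if $|w|$ is odd}.
\end{aligned}
\end{equation}
Even words are $p\times p$ and odd words are $p\times q$. These are the Wick products of free probability; compare \cite{KMS}.

The recursion has an explicit solution. Start from the alternating product $M_{w_1}M_{w_2}^\dagger M_{w_3}\cdots$. Choose disjoint adjacent pairs of factors, and replace each chosen $M_iM_j^\dagger$ by $-\delta_{ij}$ and each chosen $M_i^\dagger M_j$ by $-a\delta_{ij}$. The sum over all choices is $a^{\lfloor|w|/2\rfloor/2}e_w$. In particular, the adjoint of an even Wick word is the reversed Wick word.

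\begin{lemma}\label{lem:gram}
Fix $L\in\mathbb N$ and $c>0$. Let $cn\le p,q\le n$ and $d\le n^{1/(8L+4)}$. With probability $1-O(n^{-1/2})$, the Gram matrices of the even words and of the odd words of length at most $2L+1$, for $\langle\cdot,\cdot\rangle$, are within $n^{-1/2}$ of the identity in operator norm.
\end{lemma}

\begin{proof}
Consider the normalized trace of a fixed product $M_{i_1}M_{i_2}^\dagger\cdots M_{i_{2m}}^\dagger$. By the genus expansion \cite{MingoSpeicher}, its variance is $O(n^{-2})$ and its mean is within $O(n^{-2})$ of the sum over non-crossing pairings of equal indices. In this sum a pair $M\cdots M^\dagger$ has weight $1$ and a pair $M^\dagger\cdots M$ has weight $a$. The constants do not depend on $d$, since at most $2m$ of the matrices occur.

Now read Eq.~\eqref{eq:wick} as defining two operators for each $j$ on an abstract Hilbert space with orthonormal basis $(e_w)$. These operators are adjoint to each other. Expanding an alternating product of them into steps that append or delete a letter shows that its expectation in $e_\emptyset$ is the same non-crossing sum. By linearity, the matrices $e_w$ satisfy $\E|\langle e_w,e_{w'}\rangle-\delta_{ww'}|^2=O(n^{-2})$.

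There are $O(d^{4L+2})=O(n^{1/2})$ pairs of words. The expected squared Frobenius distance of each Gram matrix from the identity is therefore $O(n^{-3/2})$. Markov's inequality completes the proof.
\end{proof}

\noindent\textbf{Low-degree words with a large input.} Range (II) needs only words of length at most three, but with better dependence on $d$. For $Z\in\M{d}$ and $y\in\C{d^3}$, define
\begin{align*}
\mathcal A(Z)&=\text{the traceless part of }\sum_{i,j}Z_{ij}\,g_ig_j^\dagger,\\
\mathcal B(Z)&=\sum_{j,l}Z_{jl}\big(g_j^\dagger g_l-\delta_{jl}\iden/k\big),\\
\mathcal C(y)&=\sum_{i,j,l}y_{ijl}\big(g_ig_j^\dagger g_l-\delta_{ij}g_l/n-\delta_{jl}g_i/k\big).
\end{align*}
Norms and adjoints of these maps refer to the Frobenius inner products.

\begin{lemma}\label{lem:cubic}
Let $c>0$ be a sufficiently small constant, $k\le cn$ and $d=\lfloor c\min\{\sqrt{nk},n^{3/5}\}\rfloor$. With high probability,
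\[
\mathcal A^*\mathcal A\ge\frac{1}{400k},\qquad k\|\mathcal B\|^2\le Cc,\qquad k^3\|\mathcal B\|^2\|\mathcal C\|^2\le Cc,
\]
where $C$ does not depend on $c$.
\end{lemma}

\begin{proof}
\emph{The map $\mathcal A$.} Fix $Z$ with $\|Z\|_F=1$ and put $f(G)=\sqrt k\,\|\mathcal A(Z)\|_F$. A direct calculation gives $\E f^2=1-n^{-2}$. Hence $f\le2$ with probability at least $3/4$. By Gaussian hypercontractivity and the Paley--Zygmund inequality, $f\ge1/2$ with probability bounded below by an absolute constant.

Under Eq.~\eqref{eq:inj}, the block column $(\sum_jZ_{ij}g_j^\dagger)_i$ and the block row $(\sum_iZ_{ij}g_i)_j$ have operator norm at most $3/\sqrt k$. So $f$ is $6$-Lipschitz for $\|\cdot\|_F$ on the set where Eq.~\eqref{eq:inj} holds. Extend it from this set to a globally $6$-Lipschitz function $\tilde f$. By Gaussian concentration and the preceding bounds, the median of $\tilde f$ lies in $[0.4,2.1]$ for large $n$, and $\tilde f\in[0.3,2.2]$ except with probability $2e^{-nk/C}$.

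Since $d^2\le c^2nk$, we can take a union bound over a $\frac1{10}$-net of matrices $Z$. On the event \eqref{eq:inj} this gives $\sqrt k\|\mathcal A\|\le2.2/0.9<2.5$. It follows that $\sqrt k\|\mathcal A(Z)\|_F\ge0.3-0.25=1/20$ for every unit $Z$.

\emph{Decoupled maps.} Let $g',g'',g'''$ be independent copies of $g$, and put
\[
\mathcal B'(Z)=\sum_{j,l}Z_{jl}\,(g''_j)^\dagger g'''_l,\qquad
\mathcal C'(y)=\sum_ig'_i\,\mathcal B'(y_{i\cdot\cdot}).
\]
If $\Gamma$ is a standard Gaussian matrix with $p$ rows and $U$ is fixed, Gaussian concentration gives
\begin{equation}\label{eq:linear}
\|\Gamma U\|_F\le\sqrt p\,\|U\|_F+s\|U\|\quad\text{except with probability }e^{-s^2}.
\end{equation}
Condition on $g'''$ satisfying Eq.~\eqref{eq:inj}. We apply Eq.~\eqref{eq:linear} three times, each time with a union bound over $\frac14$-nets and with failure probability at most $e^{-d}$.

First, for unit $Z$, the block column $U=(\sum_lZ_{jl}g'''_l)_j$ has $\|U\|\le3/\sqrt k$ and $\|U\|_F\le3$. Taking $p=k$ and $s=Cd$ gives
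\[
\|\mathcal B'\|\le\beta:=C\,\frac{k+d}{k\sqrt n}.
\]

Second, for unit $u,v\in\C{k}$, the supremum of $|\bra u\mathcal B'(Z)\ket v|$ over unit $Z$ is the Frobenius norm of the $d\times d$ matrix with entries $(g''_ju)^\dagger g'''_lv$. The matrix $U$ with columns $g'''_lv$ has $\|U\|\le3/\sqrt k$ and $\|U\|_F\le3\sqrt{d/k}$. Taking $p=d$, $s=C\sqrt{k+d}$ and nets for $u,v$ gives
\[
\sup_{\|Z\|_F=1}\|\mathcal B'(Z)\|\le\beta_\infty:=C\,\frac{d+\sqrt k}{k\sqrt n}.
\]

Third, condition also on $g''$. For unit $y$, the block column $U=(\mathcal B'(y_{i\cdot\cdot}))_i$ has $\|U\|_F\le\beta$ and $\|U\|\le\beta_\infty$. The map $y\mapsto U$ has rank at most $dm^2$, where $m=\min\{d,k\}$. Taking $p=n$, $s=Cm\sqrt d$ and a net in the orthogonal complement of its kernel gives
\[
\|\mathcal C'\|\le\zeta:=C\,\frac{\sqrt n\,\beta+m\sqrt d\,\beta_\infty}{\sqrt{nk}}.
\]

\emph{Removing the decoupling.} Realize $g$ as $(g'+g''+g''')/\sqrt3$. Gaussian conditioning gives $\E[\mathcal B'|g]=\mathcal B/3$ and $\E[\mathcal C'|g]=3^{-3/2}\mathcal C$. By the Jensen and Cauchy--Schwarz inequalities,
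\[
\E\big(3^{-3/2}\|\mathcal C\|-\zeta\big)_+\le\big(\E\|\mathcal C'\|^2\big)^{1/2}\,\mathbb P(\|\mathcal C'\|>\zeta)^{1/2}=o(\zeta).
\]
Here $\E\|\mathcal C'\|^2\le d^3/(nk)$ and $1/\zeta$ are polynomially bounded, while the probability is superpolynomially small because $d\ge c\sqrt n-1$. So $\|\mathcal C\|\le6\zeta$ with high probability. In the same way, $\|\mathcal B\|\le6\beta$.

Finally, $k\beta^2\le C(k/n+d^2/(nk))\le Cc$. Using $(k+d)m\le2kd$, we also have
\[
k^3\beta^2\zeta^2\le C(k\beta^2)^2+C\,\frac{(k+d)^2m^2d\,(d^2+k)}{k^2n^3}
\le Cc^2+C\,\frac{d^5+d^3k}{n^3}\le Cc.\qedhere
\]
\end{proof}

\section{Proofs of the main results}\label{app:main}

We verify Lemma~\ref{lem:flat} with $b=\varepsilon^2/5$, on the event of Lemma~\ref{lem:basic}. We may work with $G$ in place of $V$. Indeed, the two have the same range, so the definition of a transfer map and the projection $P$ are unchanged. Passing from one to the other multiplies the tuple $\bY$, or the vector $x$, by a matrix of norm $1+o(1)$. This changes $\delta$ in Eqs.~\eqref{eq:H1} and \eqref{eq:H2} by a factor $1+o(1)$. In the next two proofs, $\nu$ is defined using $G$.

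\begin{proof}[Proof of Theorem~\ref{thm:main} in range \textup{(II)}]
Restricting a Haar isometry to a fixed subspace gives a Haar isometry, and restriction preserves informational degradability. We may therefore take $d$ maximal, as in Lemma~\ref{lem:cubic}. Take $c\le1/2$ and $\varepsilon=1/2$, so that $\delta$ is an absolute constant.

For traceless $Y\in\M{k}$, the matrix $G^\dagger YG$ has entries $\Tr[(g_i^\dagger g_j-\delta_{ij}\iden/k)Y^T]$. Hence
\[
\|G^\dagger YG\|_F^2\le k\|\mathcal B\|^2\|Y\|_2^2\le Cc\,\|Y\|_2^2 .
\]
This gives Eq.~\eqref{eq:H2} when $c$ is small.

For traceless $U\in\M{n}$ we have $G^\dagger UG=\mathcal A^*(U)$. Define $\J(\iden)=\iden$ and, for traceless $Y$,
\[
W(Y)=(\mathcal A^*\mathcal A)^{-1}(G^\dagger YG),\qquad \J(Y)=\mathcal A(W(Y)).
\]
Then $G^\dagger\J(Y)G=G^\dagger YG$. The map $\mathcal A$ preserves adjoints, so $\J$ is a transfer map.

The matrix $\sum_l\J(Y_l)g_l$ differs from $\mathcal C(y)$, where $y_{ijl}=W(Y_l)_{ij}$, by a linear combination of the $g_j$. Such combinations are annihilated by $\iden-P$. Therefore
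\[
\nu(\J\bY)\le\|\mathcal C\|^2\sum_l\|W(Y_l)\|_F^2\le400^2k^3\|\mathcal B\|^2\|\mathcal C\|^2\sum_l\|Y_l\|_2^2\le Cc\sum_l\|Y_l\|_2^2 .
\]
This gives Eq.~\eqref{eq:H1} when $c$ is small, and fixes the constant $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in range \textup{(I)}]
With $\theta$ and $\delta$ as in Lemma~\ref{lem:flat}, let $L\ge2$ be the least integer with $5\theta^L\le\delta$, and set $\alpha=1/(8L+4)$. Put $r=k/n\le\theta$. If $r\le c$, the dimensions lie in range (II) for large $n$. So assume $r>c$. Implied constants below depend only on $\varepsilon$.

Form Wick words $e_w^B$ from $M_j^B=\sqrt n\,g_j$, for which $a=1/r$. Form Wick words $e_w^E$ from $M_j^E=\sqrt k\,g_j^T$, for which $a=r$. We assume the conclusion of Lemma~\ref{lem:gram} for both families. On either side, the vector $\sum_jY_jG\ket j$ corresponds isometrically to the matrix $\sum_jY_jM_j$ with the norm $\|\cdot\|_2$, and $P$ projects onto the span of the words $e_j=M_j$. By Eq.~\eqref{eq:inj}, $\|M_j\|=O(1)$.

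\medskip\noindent\textbf{Step 1: the transfer map.} Write $Y\in\M{k}$ uniquely as $Y=\sum_wy_we_w^E+Y^\perp$, where $w$ ranges over even words of length at most $2L$ and $Y^\perp$ is orthogonal to all of them. Then $\sum_w|y_w|^2\le2\|Y\|_2^2$. Define
\[
\J_0(Y)=\sum_wr^{|w|/2}\,y_w\,e_w^B .
\]
This map is unital, and it preserves adjoints by the reversal property of Wick words.

Its bias $\Delta(Y)=G^\dagger YG-G^\dagger\J_0(Y)G$ has entries
\[
\Delta(Y)_{ij}=\langle e_i^E,YM_j^E\rangle-\langle e_i^B,\J_0(Y)M_j^B\rangle .
\]
The part $Y^\perp$ does not contribute, since it is orthogonal to $M^E_i(M^E_j)^\dagger$. By Eq.~\eqref{eq:wick} and Lemma~\ref{lem:gram}, both terms equal $y_\emptyset\delta_{ij}+\sqrt r\,y_{ij}+O(n^{-1/2})\|Y\|_2$. Hence $\|\Delta(Y)\|_F=O(dn^{-1/2})\|Y\|_2$. Also $\Delta(\iden)=0$ and $\Delta(Y^\dagger)=\Delta(Y)^\dagger$.

The matrices $M_i^B(M_j^B)^\dagger=r^{-1/2}e^B_{ij}+\delta_{ij}e^B_\emptyset$ have Gram matrix at least $\iden/2$. So their span contains a unique $\J_1(Y)$ with $G^\dagger\J_1(Y)G=\Delta(Y)$, and
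\begin{equation}\label{eq:correction}
\|\J_1(Y)\|_2=O(dn^{-1/2})\|Y\|_2 .
\end{equation}
By uniqueness, $\J_1$ is linear, preserves adjoints and annihilates $\iden$. Thus $\J=\J_0+\J_1$ is a transfer map.

\medskip\noindent\textbf{Step 2: proof of Eq.~\eqref{eq:H1}.} Let $\sum_j\|Y_j\|_2^2=1$, and now write $Y_j=\sum_wy_{wj}e_w^E+Y_j^\perp$. For $0\le\ell\le L$, let $y^{(\ell)}$ be the array of coefficients $y_v$ with $|v|=2\ell+1$. Then $\sum_\ell\|y^{(\ell)}\|^2\le2$. Define $(Ky)_v=\sum_jy_{vjj}$, so that $\|K\|\le\sqrt d$, and put
\[
z^{(\ell)}=y^{(\ell)}+\sqrt r\,Ky^{(\ell+1)}\quad(0\le\ell<L),\qquad z^{(L)}=y^{(L)} .
\]
These arrays have norm $O(\sqrt d)$. Writing $z\cdot e=\sum_vz_ve_v$, Eq.~\eqref{eq:wick} gives the exact identities
\begin{equation}\label{eq:intertwine}
\xi:=\sum_jY_jM_j^E=\sum_{\ell=0}^Lz^{(\ell)}\cdot e^E+\sum_jY_j^\perp M_j^E,\qquad
\sum_j\J_0(Y_j)M_j^B=\sum_{\ell=0}^Lr^\ell\,z^{(\ell)}\cdot e^B .
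\end{equation}
Thus the same arrays occur on both sides, damped by $r^\ell$ on the receiver's side.

By the second line of Eq.~\eqref{eq:wick}, $\sum_jY_j^\perp M_j^E$ is orthogonal to all odd words of length at most $2L-1$. Put $N=\sum_{\ell=1}^{L-1}\|z^{(\ell)}\|^2$ and $\eta=\sum_{\ell=1}^{L-1}z^{(\ell)}\cdot e^E$. Since $\|P\xi\|_2\le\|\xi\|_2=O(\sqrt d)$, Lemma~\ref{lem:gram} gives
\begin{equation}\label{eq:nuE}
\nu(\bY)=\|\xi-P\xi\|_2^2\ge2\re\langle\eta,\xi-P\xi\rangle-\|\eta\|_2^2\ge N-O(dn^{-1/2}).
\end{equation}
On the receiver's side, $\iden-P$ annihilates the term $\ell=0$ in Eq.~\eqref{eq:intertwine}. By Eq.~\eqref{eq:correction}, $\J_1$ contributes a vector of norm $O(d^{3/2}n^{-1/2})$. Hence
\[
\nu(\J\bY)\le\sum_{\ell=1}^Lr^{2\ell}\|z^{(\ell)}\|^2+O(d^2n^{-1/2})\le\theta^2\nu(\bY)+2\theta^{2L}+O(d^2n^{-1/2}).
\]
As $d\le n^{1/20}$, the last term is $o(1)$. This proves Eq.~\eqref{eq:H1}.

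\medskip\noindent\textbf{Step 3: proof of Eq.~\eqref{eq:H2}.} Apply Step 2 to $Y_j=x_jY$, where $Y$ is traceless and $\|Y\|_2=\|x\|=1$. Each $y^{(\ell)}$ is now a tensor product with last factor $x$, so $\|Ky^{(\ell)}\|\le\|y^{(\ell)}\|$. Since $\langle e_\emptyset^E,Y\rangle=0$, Lemma~\ref{lem:gram} gives $\|y^{(0)}\|=O(n^{-1/2})$. Therefore
\[
\|P\xi\|_2=\|z^{(0)}\|+o(1)\le\sqrt r\,\|y^{(1)}\|+o(1).
\]
Iterating $\|y^{(\ell)}\|\le\|z^{(\ell)}\|+\sqrt r\,\|y^{(\ell+1)}\|$ and using the Cauchy--Schwarz inequality, we get
\[
\|y^{(1)}\|\le\sqrt{\frac{N}{1-r}}+\sqrt2\,r^{(L-1)/2}.
\]
Together with Eq.~\eqref{eq:nuE}, this yields
\[
\|P\xi\|_2^2\le\frac{2\theta}{1-\theta}\,\|\xi-P\xi\|_2^2+4\theta^L+o(1).
\]
This proves Eq.~\eqref{eq:H2}. Lemmas~\ref{lem:flat} and \ref{lem:known} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
For the first claim, put $\tau=\sqrt{n/(dk)}=o(1)$ and $\pi=\iden/d$. Note that $\tau\ge\max\{k^{-1/2},d^{-1/2}\}$. Apply Eq.~\eqref{eq:sv} with $s=\sqrt n$ to the three ways of viewing the tensor $G$ as a matrix. With high probability, each of
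\[
G^\dagger G,\qquad \frac nd\sum_jg_jg_j^\dagger,\qquad \frac kd\sum_jg_j^\dagger g_j
\]
is within $O(\tau)$ of the identity. So the same is true of $n\Phi(\pi)$ and $k\Phi_c(\pi)$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:known}, $I_c$ lies below its tangent at $\pi$:
\[
I_c(\sigma;\Phi)\le-\Tr\Phi(\sigma)\log_2\Phi(\pi)+\Tr\Phi_c(\sigma)\log_2\Phi_c(\pi)=\log_2(n/k)+O(\tau).
\]
Equality holds at $\sigma=\pi$. Since $\Q(\Phi)=\Q^{(1)}(\Phi)$, the first claim follows.

The hypothesis of the second claim implies $\tau\to0$ and $k\to\infty$. Let $\Pi$ project onto the support of the Choi state of $\Phi_c$ on $A_0E$, and put
\[
\Gamma=\sqrt{n/d}\,\sum_j\ket j\otimes g_j^T:\ \C{n}\to A_0\otimes E .
\]
The range of $\Pi$ is the image of the range of $\Gamma$ under $((G^\dagger G)^{-1/2})^T\otimes\iden$. By the estimates above, $\Gamma^\dagger\Gamma=\iden+o(1)$ and $\Pi=\Gamma\Gamma^\dagger+o(1)$ in operator norm. On $A_0E_1E_2$, let $\Pi_i$ be the copy of $\Pi$ acting on $A_0E_i$. Then
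\[
\|\Pi_1\Pi_2\|=\frac nd\,\Big\|\sum_j\overline{g_j}\otimes g_j^T\Big\|+o(1).
\]
The mean of the sum is $d/(nk)$ times a flip operator. Its terms are independent, and $\E\|g_j\|^4\le C/k^2$. By symmetrization and the matrix Khintchine inequality \cite{Vershynin}, the expected distance of the sum from its mean is at most $C\sqrt{d\log n}/k$. Since
\[
\frac1k+\frac nk\sqrt{\frac{\log n}{d}}\longrightarrow0,
\]
we obtain $\|\Pi_1\Pi_2\|=o(1)$ with probability tending to one.

Now send half of a maximally entangled state on $A_0A$ through $V$, call the environment $E_1$, and apply any channel $\mathcal D$ from $B$ to $E_2$. The resulting state $\omega$ satisfies $\Pi_1\omega\Pi_1=\omega$. Hence $\Tr\Pi_2\omega\le\|\Pi_1\Pi_2\|^2=o(1)$. The test $\Pi$ thus accepts the Choi state of $\Phi_c$ with certainty and that of $\mathcal D\circ\Phi$ with probability $o(1)$, uniformly in $\mathcal D$. This proves the second claim.
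\end{proof}

\begin{thebibliography}{99}
\bibitem{Lloyd} S.~Lloyd, Capacity of the noisy quantum channel, Phys. Rev. A 55, 1613 (1997).
\bibitem{Shor} P.~W.~Shor, The quantum channel capacity and coherent information, MSRI Workshop on Quantum Computation (2002).
\bibitem{Devetak} I.~Devetak, The private classical capacity and quantum capacity of a quantum channel, IEEE Trans. Inf. Theory 51, 44 (2005).
\bibitem{DSS} D.~P.~DiVincenzo, P.~W.~Shor and J.~A.~Smolin, Quantum-channel capacity of very noisy channels, Phys. Rev. A 57, 830 (1998).
\bibitem{Cubitt} T.~Cubitt, D.~Elkouss, W.~Matthews, M.~Ozols, D.~P\'erez-Garc\'ia and S.~Strelchuk, Unbounded number of channel uses may be required to detect quantum capacity, Nat. Commun. 6, 6739 (2015).
\bibitem{Xiao} M.~Xiao, The uncomputability of quantum capacity, arXiv:2612.19998.
\bibitem{DevetakShor} I.~Devetak and P.~W.~Shor, The capacity of a quantum channel for simultaneous transmission of classical and quantum information, Commun. Math. Phys. 256, 287 (2005).
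\bibitem{Watanabe} S.~Watanabe, Private and quantum capacities of more capable and less noisy quantum channels, Phys. Rev. A 85, 012326 (2012).
\bibitem{CLS} A.~Cross, K.~Li and G.~Smith, Uniform additivity in classical and quantum information, Phys. Rev. Lett. 118, 040501 (2017).
\bibitem{HRS} C.~Hirche, C.~Rouz\'e and D.~Stilck Fran\c{c}a, On contraction coefficients, partial orders and approximation of capacities for quantum channels, Quantum 6, 862 (2022).
\bibitem{SmithWu} G.~Smith and P.~Wu, Additivity of quantum capacities in simple non-degradable quantum channels, arXiv:2409.03927.
\bibitem{BGSW} P.~Belzig, L.~Gao, G.~Smith and P.~Wu, Reverse-type data processing inequality, Commun. Math. Phys. 406, 295 (2025).
\bibitem{ZhuWang} C.~Zhu and X.~Wang, Quantum incapacity from observable shadows, arXiv:2607.24693.
\bibitem{Sutter} D.~Sutter, V.~B.~Scholz, A.~Winter and R.~Renner, Approximate degradable quantum channels, IEEE Trans. Inf. Theory 63, 7832 (2017).
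\bibitem{LowNoise1} Single-letter quantum capacity of low-noise channels, arXiv:2612.22841.
\bibitem{LowNoise2} Quantum capacity of all low-noise channels: exact solution and high orders, arXiv:2612.20522.
\bibitem{LocalAnalysis} Single-letter quantum capacity and the limits of local analysis, arXiv:2612.25093.
\bibitem{Hastings} M.~B.~Hastings, Superadditivity of communication capacity using entangled inputs, Nat. Phys. 5, 255 (2009).
\bibitem{HLW} P.~Hayden, D.~W.~Leung and A.~Winter, Aspects of generic entanglement, Commun. Math. Phys. 265, 95 (2006).
\bibitem{FukudaNechita} M.~Fukuda and I.~Nechita, Additivity rates and PPT property for random quantum channels, arXiv:1411.6881.
\bibitem{SinghDatta} S.~Singh and N.~Datta, Coherent information of a quantum channel or its complement is generically positive, Quantum 6, 775 (2022).
\bibitem{ASW} R.~G.~Ahmed, G.~Smith and P.~Wu, Single-letter one-way distillable entanglement for non-degradable states, arXiv:2603.23417.
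\bibitem{DevetakWinter} I.~Devetak and A.~Winter, Distillation of secret key and entanglement from quantum states, Proc. R. Soc. A 461, 207 (2005).
\bibitem{SSW} G.~Smith, J.~A.~Smolin and A.~Winter, The quantum capacity with symmetric side channels, IEEE Trans. Inf. Theory 54, 4208 (2008).
\bibitem{LesniewskiRuskai} A.~Lesniewski and M.~B.~Ruskai, Monotone Riemannian metrics and relative entropy on noncommutative probability spaces, J. Math. Phys. 40, 5702 (1999).
\bibitem{GaoRouze} L.~Gao and C.~Rouz\'e, Complete entropic inequalities for quantum Markov chains, Arch. Ration. Mech. Anal. 245, 183 (2022).
\bibitem{AubrunSzarek} G.~Aubrun and S.~J.~Szarek, \emph{Alice and Bob Meet Banach}, American Mathematical Society (2017).
\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press (2018).
\bibitem{KMS} T.~Kusalik, J.~A.~Mingo and R.~Speicher, Orthogonal polynomials and fluctuations of random matrices, J. Reine Angew. Math. 604, 1 (2007).
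\bibitem{MingoSpeicher} J.~A.~Mingo and R.~Speicher, \emph{Free Probability and Random Matrices}, Springer (2017).
\end{thebibliography}

\end{document}
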